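# Near-Optimal Policy Testing in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of instance-optimal policy testing in discounted Markov decision processes (MDPs). The optimal sample complexity is the value of a non-convex program, for which the known solver takes time exponential in the number of state–action pairs. We show that, for every fixed discount factor and every fixed $\varepsilon>0$, a test within a factor $1+\varepsilon$ of the instance optimum runs in time quasi-polynomial in the size of the MDP and the inverse gap. The result covers static and adaptive sampling and arbitrary transition kernels, and it holds at every confidence level with a polynomial additive term. It rests on an approximation scheme for the smallest value of a policy over a KL ball, whose exponent is only polylogarithmic in the inverse accuracy. We also show that the dependence on $1/\varepsilon$ cannot be made polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when the learner chooses its own allocation.

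## 1 INTRODUCTION

In policy testing, a learner samples transitions of an unknown MDP until it can decide, with error probability at most $\delta$, whether a given policy has positive value. Ariu et al. (2025) determined the asymptotic sample complexity of this task under static sampling. It is governed by the weighted KL distance from the true kernel to the non-convex set of kernels with the opposite answer.

Their algorithm evaluates this distance by minimizing the value over a KL ball. The ball is a union of product boxes, one for each way of dividing the KL budget among the state–action pairs. Each box is easy to handle, but their grid of budgets is exponentially large. It therefore remains open how close an efficient test can come to the optimum.

Accuracy is the main difficulty. After $t$ samples, a stopping rule must resolve value differences of order $t^{-1/2}$ or $t^{-1}$. A solver whose exponent is polynomial in the inverse accuracy would take time exponential in the sample size. We need an exponent that is polylogarithmic in it.

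Our approach uses log-probabilities as coordinates. The value is then a sum of exponentials over paths, and convexity fails only because some coefficients are negative. We prove a dichotomy at every point. Either a small additional budget lowers some value to a prescribed level, or the value behaves like a convex function once a short list of linear statistics is fixed. Enumerating the runs of an online learner against these statistics then produces a short list of budgets, one of which is nearly optimal.

**Contributions.**

(i) We give an approximation scheme for the KL-ball problem, with radius inflation $1+\varepsilon$ and an exponent polylogarithmic in the inverse accuracy (Theorem 2). This is the main result.

(ii) We deduce quasi-polynomial tests that are within a factor $1+\varepsilon$ of the instance optimum, for static and for adaptive sampling (Theorem 3).

(iii) We rule out fully polynomial schemes in both settings, under standard complexity assumptions (Theorem 1).

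## 2 RELATED WORK

For bandits, the lower-bound program can be solved and tracked (Garivier and Kaufmann, 2016). For MDPs it is usually replaced by a tractable relaxation, without a guarantee of optimality (Al Marjani and Proutiere, 2021; Russo and Pacchiano, 2025). Sethi et al. (2026) propose a similar surrogate for testing Markov chains. Kone and Jamieson (2026) obtain asymptotic optimality for episodic policy identification by resampling a posterior until a confusing model appears. The closest work is Ariu et al. (2025), whose exchange of objective and constraint and whose product boxes we use.

The KL-ball problem is also a non-rectangular robust policy evaluation problem. Rectangular sets are tractable (Iyengar, 2005; Nilim and El Ghaoui, 2005), while general polytopes are NP-hard (Wiesemann et al., 2013). The methods of Li et al. (2023) either take time exponential in the dimension or incur an error that depends on the degree of non-rectangularity. Boone and Maillard (2025) prove hardness of regret lower bounds for structured classes of MDPs.

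We borrow three general ideas. Logarithmic coordinates come from geometric programming. Simulating an unknown object against a family of tests comes from weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009). Discarding the least useful of several classes is the shifting technique (Hochbaum and Maass, 1985).

## 3 PRELIMINARIES

### 3.1 Markov Decision Processes

The state space $\mathcal S$, action space $\mathcal A$, policy $\pi$, initial law $\rho$, discount $\gamma\in(0,1)$ and rewards are known. The kernel $p$ is unknown. We write $z=(s,a)$ for pairs, $N=|\mathcal S||\mathcal A|\ge2$ and $H=\lceil1/(1-\gamma)\rceil$. Let $r(s)\in[-1,1]$ be the mean reward of $\pi$ at $s$.

A kernel $q$ has value $V_q=r+\gamma P_qV_q$, where $P_q(s,\cdot)=\sum_a\pi(a|s)q_{sa}$. We set $V_q(\rho)=\rho\cdot V_q$ and use the standard bound $\|V_q-V_{q'}\|_\infty\le H^2\max_z\|q_z-q'_z\|_1$.

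For a budget $b\in\mathbb R_+^N$, let $V^b$ solve
$$V^b(s)=r(s)+\gamma\sum_a\pi(a|s)\min\{q_{sa}\cdot V^b:\mathrm{KL}(p_{sa},q_{sa})\le b_{sa}\}.$$
This is the smallest value over the product box, attained at all states by one kernel. Value iteration approximates it and such a kernel efficiently (Iyengar, 2005; Nilim and El Ghaoui, 2005).

### 3.2 Policy Testing

A test samples one pair per round and stops at a time $\tau$. It is $\delta$-PC if, whenever $V_p(\rho)\ne0$, it stops almost surely and returns the wrong sign with probability at most $\delta$. For a probability vector $\omega$ on pairs, define
$$C_\omega(q)=\sum_z\omega_z\mathrm{KL}(p_z,q_z),\qquad \frac1{T^\star_\omega(p)}=\inf_{q:\,V_q(\rho)V_p(\rho)<0}C_\omega(q),\qquad T^\star(p)=\inf_\omega T^\star_\omega(p).$$
Under *static* sampling, the counts satisfy $N_z(t)\le t\omega_z+1$ for a given $\omega>0$. Under *adaptive* sampling, they are unrestricted. We let $T^\circ$ denote $T^\star_\omega(p)$ in the first case and $T^\star(p)$ in the second. The usual change of measure gives $\liminf_{\delta\to0}\mathbb E_p\tau/\log(1/\delta)\ge T^\circ$.

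### 3.3 Assumptions

As in Ariu et al. (2025), we assume that $\rho_{\min}>0$ and that both answers are possible:
$$\Delta_0:=\min\{\max_qV_q(\rho),\,-\min_qV_q(\rho)\}>0.$$
We measure an instance by
$$\mathcal N=\max\{N,\ H,\ 1/|V_p(\rho)|,\ 1/\Delta_0,\ 1/\rho_{\min},\ 1/\omega_{\min}\},$$
omitting the last entry for adaptive sampling. Theorem 2 needs neither assumption. Our upper bounds count arithmetic operations, including $\exp$ and $\log$, and omit factors polynomial in the input length.

## 4 LOWER BOUND

We first identify what cannot be achieved.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$. The following hold for static and for adaptive sampling.*

*(a) Approximating $T^\circ$ within a factor $1+|\mathcal S|^{-7}$ is NP-hard, even with two actions and $\mathcal N\le|\mathcal S|^{O(1)}$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\delta$-PC test with input $\varepsilon$ satisfies*
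$$\mathbb E_p\tau\le(1+\varepsilon)\,T^\circ\log(1/\delta)+(\mathcal N/\varepsilon)^{O(1)}\tag{1}$$
*while running round $t$ in time polynomial in the input length, $\mathcal N$, $t$, $1/\varepsilon$ and $\log(1/\delta)$.*

The proof is in Appendix A. For adaptive sampling, a reduction cannot protect parts of its instance by giving them large weights, because the learner chooses the weights. We instead hide a clique problem in the second-order term of the optimal allocation.

## 5 BUDGET SEARCH

Fix $\omega>0$ and $\sigma>0$, and let $u(\sigma)=\min\{V_q(\rho):C_\omega(q)\le\sigma\}$.

**Theorem 2.** *For $\varepsilon,\zeta\in(0,1)$, a deterministic algorithm computes a kernel $q$ with*
$$C_\omega(q)\le(1+\varepsilon)\sigma,\qquad V_q(\rho)\le u(\sigma)+\zeta,$$
*in time $N^K$, where*
$$K=\Big(\frac H\varepsilon\log\frac{2H}{\varepsilon\zeta\min(\sigma,1)}\Big)^{O(1/\varepsilon)}.$$

We prove this for $\varepsilon\le1/10$ with inflation $1+7\varepsilon$, which is equivalent. Set
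$$\eta=\Big\lceil\frac{20H^3}{\varepsilon\zeta\min(\sigma,1)}\Big\rceil^{-1},\quad L=\log\frac1\eta,\quad T=\lceil4HL\rceil,$$
$$\Lambda=\frac{50THL^2}\varepsilon,\quad\Gamma=10^5T^3\Lambda,\quad J=\Big\lceil\frac2\varepsilon\Big\rceil+1.$$
With $\bar\gamma=1-1/H$ we have $\bar\gamma^T\le\eta^4$, and hence
$$30H^2L\sum_{n\ge T}(n+1)\bar\gamma^n\le\eta/3.\tag{2}$$

### 5.1 A Gap in the Log-Likelihood Ratios

An *edge* is a triple $e=(s,a,s')$ with $p_e=p(s'|s,a)>0$. Its tail is $e^-=s$, its head is $e^+=s'$, and its price is $\mu_e=\omega_{sa}p_e/\sigma$. The prices sum to $1/\sigma$. Norms of edge vectors are weighted, so that $\|x\|_\nu^\nu=\sum_e\mu_e|x_e|^\nu$. We write $\mathbb E_z$ for the mean under $p_z$.

A *subkernel* is a nonnegative edge vector whose sum over each pair is at most one. The subkernel $q=p\exp(-\ell)$ has budget $b_z(q)=\mathbb E_z\ell\ge0$ and cost $\sum_e\mu_e\ell_e=\omega\cdot b(q)/\sigma$.

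For $1\le k\le J$, put $X=20\Gamma^k$ and $Y=6\Gamma^{-k-1}$. Let $\mathcal K_k$ be the convex set of all $(x,y)$ such that $p\exp(-x-y)$ is a subkernel of cost at most $1+5\varepsilon$ and
$$\|x\|_1\le X,\quad\|x\|_\infty\le2L,\qquad\|y\|_2\le3,\quad\|y\|_\infty\le Y,\quad\mathbb E_zy=0\ \text{ for all }z.$$
The purpose of this definition is that $XY=120/\Gamma$ is very small.

**Lemma 1.** *There are $k\le J$, a point $(x^\star,y^\star)\in\mathcal K_k$ and a kernel $\hat q\ge p\exp(-x^\star-y^\star)$ with $V_{\hat q}(\rho)\le u(\sigma)+3H^2\eta$.*

Lemmas 1–3 are proved in Appendix B.

### 5.2 Probing a Subkernel

Fix a subkernel $q$, a *level* $m\in[-2H,H]$ and a *threshold* $R\in[-H,H]$. We form a network on the nodes $\mathcal S\cup\{o\}$. The edge $e=(s,a,s')$ has weight $Q_e=\gamma\pi(a|s)q_e$. There are also fixed edges $o\to s$ of weight $\rho_s/2$, which are never modified. The rewards are
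$$c(s)=r(s)-(1-\gamma)m,\qquad c(o)=(m-R)/2.$$
Viewing $Q$ as a matrix on nodes, let $G=(I-Q)^{-1}$ and $w=Gc$.

On $\mathcal S$, the function $m+w$ is the value obtained when missing mass is sent to a state of value $m$. Also, $2w(o)=m+\rho\cdot w-R$. The row sums of $Q$ are at most $\bar\gamma$, and $|w|\le3H$.

**Lemma 2.** *(a) If $b\ge b(q)$, then $V^b\le m+w+\gamma(\min V^b-m)_+$ on $\mathcal S$. (b) If $w\ge0$ on $\mathcal S$, then every kernel $\hat q\ge q$ has $V_{\hat q}\ge m+w$.*

For a set $D$ of edges, let $Q_D,G_D,w_D$ refer to the network with $D$ deleted. The *flow* from a node $i$ is
$$f_{D,i}(e)=\mathbf 1\{e\notin D\}\,G_D(i,e^-)\,Q_e\,w_D(e^+)/w_D(i).$$

**Algorithm 1: Settle$(D,i)$.**

1. If some node $j$ has $w_D(j)\le\eta$, report a *hit* at $j$, choosing a state if possible.
2. Let $h=f_{D,i}/\mu$. If some edge has $h_e>\Lambda$, pick one. If $\mu_e\le H/\Lambda$, add it to $D$ and return to step 1. Otherwise report a hit at $i$.
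3. Let $\bar h=h-\mathbb E_zh$ on each pair $z$. If $\|\bar h\|_2>\Lambda$, report a hit at $i$.
4. Record $f_{D,i}$ and return the current set.

We write $D[i]$ for the set returned from the input $(D,i)$. The empty set is the *cut* of depth $0$. If $D$ is a cut of depth $n$, then $D[i]$ is a cut of depth $n+1$. A *probe* runs Settle$(D,i)$ for every node $i$ and every cut $D$ of depth at most $T$. It ends at the first hit, and it is *clean* if there is none.

**Lemma 3.** *Suppose that the probe of $q=p\exp(-x-y)$, with $(x,y)\in\mathcal K_k$, hits $j$. Then one can compute a subkernel $\tilde q$ with*
$$\tilde w(j)\le4H^2\eta,\qquad\sum_z\omega_z\big(b_z(\tilde q)-b_z(q)\big)_+\le\varepsilon\sigma.$$

The next lemma is the other half of the dichotomy and the core of the proof.

**Lemma 4.** *Let $(x,y),(x',y')\in\mathcal K_k$ and $d=x'+y'-x-y$. Suppose that the probe of $(x,y)$ is clean and that $|\sum_ef(e)d_e|\le Y$ for every recorded flow $f$. Then the network of $(x',y')$, with the same $m$ and $R$, has $w'>0$ at every node.*

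*Proof sketch.* Cutting paths at deleted edges writes $w$ as a nonnegative combination of the values $w_{D[i]}(i)$. The coefficients are exponentials of linear functions, so they are convex. Each $w_{D[i]}(i)$ has a small relative derivative in the direction $d$, so replacing it by an exponential causes only a second-order error. The smallness of $XY$ keeps these errors from accumulating. The full proof is in Appendix C.

### 5.3 Enumerating the Runs of a Learner

Let $\nu=1+1/L$ and $\Psi(x,y)=\frac L2\|x\|_\nu^2+\frac12\|y\|_2^2$. Put $\alpha=Y/(36\Lambda^2)$ and $n_0=\lceil144L(\Lambda X/Y)^2\rceil$. Levels and thresholds now range over multiples of $\eta$.

**Algorithm 2: Budget search.** For every $k$ and $R$, explore the following tree to depth $n_0$. A vertex is a sequence $F_1,\dots,F_t$ of linear functionals, and the root is the empty sequence. At each vertex:

1. Compute the maximizer $(x,y)$ of $\alpha\sum_{l\le t}F_l-\Psi$ over $\mathcal K_k$, and probe it at every level.
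2. For any two hits, add to a list the coordinatewise maximum of the two budgets given by Lemma 3.
3. For every recorded flow $f$ and each sign, create a child by appending the functional $(x,y)\mapsto\pm\sum_ef(e)(x_e+y_e)$.

Finally, solve the box problem of every listed budget to accuracy $\zeta/2$ and return the best kernel.

*Proof of Theorem 2.* By Lemma 3, every listed budget satisfies $\omega\cdot b\le(1+7\varepsilon)\sigma$. A vertex has $N^{O(T)}$ children and $n_0\le\Gamma^{O(J)}$, which gives the running time.

Take $k,(x^\star,y^\star),\hat q$ from Lemma 1, and let $R$ be the smallest threshold with $R\ge V_{\hat q}(\rho)$. Consider any vertex of the corresponding tree. At level $H$ we have $w\le0$ on $\mathcal S$, so the probe hits a state. At level $-2H$ every subkernel has $w\ge1$ on $\mathcal S$, so by Lemma 3 it does not. Hence there is a level $m$ at which no state is hit, while a state is hit at $m+\eta$.

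*Suppose that the probe at level $m$ hits $o$.* Let $b$ combine the two hits. Lemma 2(a) at level $m+\eta$ gives $\min V^b\le m+\eta+4H^3\eta$. At level $m$ it then gives
$$V^b(\rho)\le R+8H^2\eta+\eta+4H^3\eta\le u(\sigma)+10H^3\eta\le u(\sigma)+\zeta/2,$$
and the algorithm succeeds.

*Otherwise the probe at level $m$ is clean.* Suppose that $(x^\star,y^\star)$ satisfied the hypothesis of Lemma 4. Then its values $w^\star$ would be positive, and Lemma 2(b) would give $V_{\hat q}(\rho)\ge R+2w^\star(o)>R$, which is false. So some child appends a functional $F$ with
$$F(x^\star,y^\star)-F(x,y)>Y.\tag{3}$$

It remains to show that (3) cannot hold $n_0$ times along a branch. The function $\Psi$ is 1-strongly convex for the norm $(\|x\|_\nu^2+\|y\|_2^2)^{1/2}$. On $\mathcal K_k$ we have $\|x\|_\nu\le\max(\|x\|_1,\|x\|_\infty)\le X$, so $0\le\Psi\le LX^2$.

For centered $y$, a recorded flow gives $|F(x,y)|\le\Lambda(\|x\|_1+\|y\|_2)$. Hölder's inequality gives $\|x\|_1\le\exp(1)\|x\|_\nu$, because the prices sum to at most $\exp(L)$. Thus $F$ is $3\Lambda$-Lipschitz.

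By the regret bound for follow-the-regularized-leader (Shalev-Shwartz, 2012, Theorem 2.11), the left sides of (3) sum to at most
$$LX^2/\alpha+9\alpha\Lambda^2n_0\le n_0Y/2.$$
This is a contradiction. It remains one if step 1 returns a point of $\mathcal K_k$ within distance $Y/(12\Lambda)$ of the maximizer, which the ellipsoid method finds in polynomial time. ∎

## 6 NEAR-OPTIMAL ALGORITHM

Let $\hat p_t$ be the empirical kernel, and let
$$\beta(t,\delta)=\log(1/\delta)+N^2\big(1+\log(1+t)\big).$$
Under any sampling rule, with probability at least $1-\delta$,
$$\sum_zN_z(t)\,\mathrm{KL}(\hat p_{t,z},p_z)\le\beta(t,\delta)\quad\text{for all }t.\tag{4}$$
This is the mixture-martingale bound of Jonsson et al. (2020), in the form used by Ariu et al. (2025, §5.1), with a slightly larger threshold.

**Algorithm 3: Policy test.** After round $t$, multiply the rewards by the sign of $V_{\hat p_t}(\rho)$, taking the sign of zero to be $+$.

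1. *Stopping.* If every pair has been sampled, apply Theorem 2 to $\hat p_t$ with weights $N_z(t)/t$, radius $\beta(t,\delta)/t$ and accuracy $1/t$. If the returned value exceeds $1/t$, output the sign.
2. *Allocation.* For static sampling, set $\omega(t+1)=\omega$. For adaptive sampling, compute $\bar\omega$ by exponential weights as in Appendix D, and set $\omega(t+1)=(1-\varepsilon)\bar\omega+\varepsilon/N$.
3. *Sampling.* Sample a pair maximizing $\sum_{l\le t+1}\omega_z(l)-N_z(t)$.

For adaptive sampling, the allocation is uniform until every pair has been sampled.

**Theorem 3.** *Algorithm 3, run with a sufficiently small constant multiple of $\varepsilon$, is $\delta$-PC and satisfies (1) for every $\delta\in(0,1)$. Round $t$ takes time*
$$\exp\Big(\big(H\log(\mathcal Nt)/\varepsilon\big)^{O(1/\varepsilon)}\Big).$$
*Moreover, given $p$, one can compute $T^\circ$ within a factor $1+\varepsilon$ in time $\exp\big((H\log(\mathcal N)/\varepsilon)^{O(1/\varepsilon)}\big)$.*

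The proof is in Appendix D.

## 7 LIMITATIONS AND DISCUSSION

For a fixed discount factor, a quasi-polynomial test comes within any fixed factor $1+\varepsilon$ of the instance optimum. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this cannot be improved to a fully polynomial scheme.

The running time remains quasi-polynomial for horizons polylogarithmic in $\mathcal N$, but we do not prove such a bound for longer horizons. Its dependence on $1/\varepsilon$ is doubly exponential, so the algorithm is not practical. We do not know whether polynomial time is possible for each fixed $\varepsilon$.

## A Computational Lower Bound: Proof of Theorem 1

**The graph.** Deciding whether a 4-regular graph on $k$ vertices is 3-colorable is NP-hard (Dailey, 1980). Form a graph $\mathcal G$ on the pairs (vertex, color). Join two pairs with distinct vertices unless the vertices are adjacent and the colors are equal. Then $\mathcal G$ is regular of degree $d=3k-7$ and has $M=3kd/2$ edges.

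In a YES instance, the cyclic shifts of a proper coloring partition the vertices of $\mathcal G$ into three $k$-cliques. In a NO instance there is no $k$-clique. Put $t=M^{-5}$. Below, $k$ is large and constants may depend on $\gamma$.

**The MDP.** The states are $s_0$, $\top$, $\bot$, and the edges and vertices of $\mathcal G$. The policy is uniform on two actions. The state $s_0$ moves to a uniformly random edge. At an edge $e=uv$, one action leads to $u$ and the other to $v$. Vertices move to $\top$, which moves to the absorbing state $\bot$.

The reward is $1$ at $\top$, $-\gamma^2/2$ at edges, and $0$ elsewhere. Thus $V_p(s_0)=\gamma^3/2$. Let $\rho$ put mass $1-t^3$ on $s_0$ and spread the rest uniformly. We test against the threshold $(1-t+t^2/2)\gamma^3/2$, which a shift of the rewards moves to zero.

**Values under given budgets.** For a kernel $q$, let $b_{eu}$ be its divergence from $p$ at the pair leading from $e$ to $u$. Let $b_0$ and $b_u$ be the average divergences of the two actions at $s_0$ and at $u$. Suppose that all of these are $O(Mt)$. Define
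$$y_{eu}=b_{eu}+b_u,\qquad h_e=\exp(-y_{eu})+\exp(-y_{ev})-1,\qquad F=b_0-\frac1M\sum_e\log h_e.$$

For $V\ge0$, Jensen's inequality gives $q_z\cdot V\ge\exp(\mathbb E_z\log V-\mathrm{KL}(p_z,q_z))$. Consider the function equal to $0$, $1$, $\gamma\exp(-b_u)$, $\gamma^2h_e/2$ and $\gamma^3\exp(-F)/2$ at $\bot,\top,u,e,s_0$, respectively. It is a subsolution of the Bellman equation of $q$. Hence
$$V_q(s_0)\ge\gamma^3\exp(-F)/2.$$

Equality is attainable as follows. Scale each deterministic transition by $\exp(-b)$, where $b$ is its budget. Let $q(e|s_0,a)=\exp(-F)/(Mh_e)$, and send all remaining mass to $\bot$. This defines a kernel if all $h_e=1$. Since $h_e=1+O(Mt)$, it also does so whenever $b_0\ge t_0:=cM^2t^2$, for a large constant $c$.

Let $X_1=M^{-1}\sum_{e=uv}(b_{eu}+b_{ev})$ and $X_2=(d/M)\sum_ub_u$. Taylor expansion gives
$$F=b_0+X_1+X_2+\frac1M\sum_{e=uv}y_{eu}y_{ev}+O(M^3t^3).$$
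An alternative must have $F\ge t-O(t^3)$. Conversely, the attaining kernel is an alternative once $F\ge t+O(t^3)$. Put
$$g_1=\frac M4,\quad g_2^-=\frac M{2d^2}\Big(1-\frac1{k-1}\Big),\quad g_2^+=\frac M{2d^2}\Big(1-\frac1k\Big),\quad W^\pm=5+2t(g_1+g_2^\pm).$$

**NO instances.** Give the pairs at $s_0$, at edges and at vertices total weights $1$, $2(1+g_1t)$ and $2(1+g_2^-t)$, spread evenly within each type. Give each remaining pair weight $t^3$. Let $\omega$ be the normalization of these weights. Note that $\mathcal N=M^{O(1)}$.

The unnormalized cost of $q$ is at least $C=b_0+(1+g_1t)X_1+(1+g_2^-t)X_2$. The Motzkin–Straus theorem (1965) gives $\sum_{uv}b_ub_v\le\frac12(1-\frac1{k-1})(\sum_ub_u)^2$. If $C\le t$, it follows that
$$\frac1M\sum_{e=uv}y_{eu}y_{ev}\le g_1X_1^2+\frac MdX_1X_2+g_2^-X_2^2\le t(g_1X_1+g_2^-X_2).$$
Thus $F\le C+O(M^3t^3)$, and every alternative costs at least $t-O(M^3t^3)$. Therefore
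$$T^\star\le T^\star_\omega\le W^-/t+O(M^3t).$$

**YES instances.** Let $t'=t+cM^3t^3$, and let $X_1,X_2>0$ solve
$$X_1+g_1X_1^2=X_2+g_2^+X_2^2=t'-t_0.$$
Each of the following budgets, with unlisted entries zero, gives an alternative:

- $b_0=t'$;
- $b_0=t_0$, and $b_{eu}=b_{ev}=MX_1/2$ for one edge $e$;
- $b_0=t_0$, and $b_u=3X_2/2$ on one of the three cliques.

Now $T^\star$ is the least total weight under which every alternative costs at least one. Let $n_0,n_1,n_2$ be the totals of such weights on the three types. Averaging over edges and over cliques gives $n_0t'\ge1$ and $n_0t_0+n_iX_i/2\ge1$ for $i=1,2$.

The total is therefore at least $n_0+(1-n_0t_0)(2/X_1+2/X_2)$, which increases with $n_0$. Taking $n_0=1/t'$ yields
$$T^\star_\omega\ge T^\star\ge\frac{5+2g_1X_1+2g_2^+X_2}{t'}=\frac{W^+}t-O(M^3t).$$
Since $(W^+-W^-)/t\ge1/M$ and $M^3t=M^{-2}$, the two cases differ by a factor $1+\Omega(M^{-6})$. This proves (a).

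**Proof of (b).** Take $\varepsilon=|\mathcal S|^{-8}$. Choose $\log(1/\delta)$ polynomially large, so that (1) is at most $(1+2\varepsilon)T^\circ\log(1/\delta)$. By Markov's inequality, there is a polynomial $n$ such that the test stops correctly by round $n$ with probability at least $1-2\varepsilon$.

Under any alternative $q$, this event has probability at most $\delta$. The change-of-measure inequality gives
$$\sum_z\mathbb E_p[N_z(\tau\wedge n)]\,\mathrm{KL}(p_z,q_z)\ge(1-2\varepsilon)\log(1/\delta)-1.$$
In both sampling models, the infimum of the left side over $q$ is at most $(\mathbb E_p[\tau\wedge n]+\mathcal N)/T^\circ$. Hence $\mathbb E_p[\tau\wedge n]=(1\pm O(\varepsilon))T^\circ\log(1/\delta)$. Polynomially many simulations estimate this bounded mean, and so decide 3-colorability. ∎

## B Structure of the Search: Proofs of Lemmas 1–3

Write $\phi(g)=g-\log(1+g)$. A subkernel $q=p(1+g)$ satisfies $\mathbb E_z\phi(g)\le b_z(q)$, since $\mathbb E_zg\le0$.

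### B.1 Proof of Lemma 1

**An aligned optimizer.** Let $b$ be the budget of an optimal kernel, and let $v=V^b$. Let $t_z$ be the minimum of $q_z\cdot v$ over the ball of radius $b_z$. Choose $q_z$ to minimize $\mathrm{KL}(p_z,q_z)$ subject to $q_z\cdot v\le t_z$. Then $q_z\cdot v=t_z$ and $V_q=v$, so $q$ is optimal.

Either $q_z=p_z$, or the KKT conditions give $q_e=p_e/(1+\lambda_z(v(e^+)-t_z))$ with $\lambda_z\ge0$. In both cases $g=q/p-1$ satisfies $g_e(v(e^+)-t_z)\le0$.

**Removing a class.** For $1\le l\le J$, class $l$ consists of the edges with $\Gamma^{-l-1}<|g_e|\le\Gamma^{-l}$. Let $g^k$ equal $0$ on class $k$, $(1+\varepsilon)g$ on the other classes, and $g$ elsewhere. Obtain a kernel $q^k$ from $q$ by replacing each $q_e$ by $p_e(1+g^k_e)$, and then dividing row $z$ by its sum $1+\kappa_z$. Here $\kappa_z=\mathbb E_z(g^k-g)$.

We have $g\phi'(g)\le3\phi(g)$ for $|g|\le1/3$, so $\phi(g^k)\le(1+\varepsilon)^3\phi(g)$. Using $\log(1+\kappa_z)\le\kappa_z$, we obtain
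$$\mathrm{KL}(p_z,q^k_z)\le\mathrm{KL}(p_z,q_z)+\mathbb E_z[\phi(g^k)-\phi(g)]\le(1+\varepsilon)^3\,\mathrm{KL}(p_z,q_z).$$
Also $\sum_e\mu_e\phi(g^k_e)\le2$.

Let $\xi^l_z\ge0$ be the sum of $-p_eg_e(v(e^+)-t_z)$ over the edges of $z$ in class $l$. Then
$$(q^k_z-q_z)\cdot v=\frac{\xi^k_z-\varepsilon\sum_{l\ne k}\xi_z^l}{1+\kappa_z},\qquad V_{q^k}-v=\sum_{n\ge0}(\gamma P_{q^k})^n\gamma(P_{q^k}-P_q)v.$$
Let $\bar\xi^l$ be the $\pi$-average of $\xi^l$, and put $A_l=\sum_{n<T}\rho^\top(\gamma P_q)^n\gamma\bar\xi^l$. Choose $k$ to minimize $A_k$.

Both $1+\kappa_z$ and the entrywise ratio $q^k/q$ lie within $\exp(\pm4/\Gamma)$. So the terms with $n<T$ contribute at most
$$\sqrt2A_k-\frac\varepsilon{\sqrt2}\sum_{l\ne k}A_l\le0$$
to $V_{q^k}(\rho)-v(\rho)$, because $\varepsilon(J-1)\ge2$. By (2), the remaining terms contribute at most $\eta$. Thus $\hat q=(1-\eta)q^k+\eta p$ has value at most $u(\sigma)+3H^2\eta$.

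**Splitting the logarithm.** Let $\ell^0=\log(p/q^k)$. Obtain $\ell$ by clipping $\ell^0$ to $[-L,L]$ and adding $2\eta$. Then $p\exp(-\ell)\le\hat q$ and $\ell\le\ell^0+2\eta+\eta q^k/p$. The cost is therefore at most $(1+\varepsilon)^3+3\eta/\sigma\le1+5\varepsilon$.

Every edge has either $|g^k_e|>\Gamma^{-k}$ or $|g^k_e|\le2\Gamma^{-k-1}$. Split $-\log(1+g^k)=x^0+y^0$ accordingly. Then
$$|x^0|\le3\Gamma^k\phi(g^k),\qquad(y^0)^2\le3\phi(g^k),\qquad|y^0|\le Y/2.$$
Set $y^\star=y^0-\mathbb E_zy^0$ and $x^\star=\ell-y^\star$. The bounds on $y^\star$ and on $\|x^\star\|_\infty$ follow.

Finally, $\ell^0-y^\star=x^0-\mathbb E_zx^0+\mathbb E_z\ell^0$, and clipping moves $\ell^0$ toward $y^\star$. So $\|x^\star\|_1\le12\Gamma^k+3\le X$. ∎

### B.2 Proof of Lemma 2

For (a), send the missing mass of $q$ to a minimizer of $V^b$. The resulting kernel lies in the box. With $\kappa=(\min V^b-m)_+$, the equation for $V^b$ then shows that $f=V^b-m-\gamma\kappa$ satisfies $f\le c+Qf$ on $\mathcal S$. Hence $f\le w$.

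For (b), we have $w=c+Qw\le c+\gamma P_{\hat q}w$ on $\mathcal S$. So $m+w$ is a subsolution of the Bellman equation of $\hat q$. ∎

### B.3 Proof of Lemma 3

**Step 2.** Suppose that $h_e>\Lambda$, and multiply $q_e$ by $1-\theta_e$, where $\theta_e=\min\{1,H/(\Lambda\mu_e)\}$. Then $w_D(i)$ decreases by $\tilde G(i,e^-)\theta_eQ_ew_D(e^+)$, where $\tilde G$ is the new Green matrix.

Paths that reach $e^-$ for the first time avoid $e$, and $G_D(e^-,e^-)\le H$. Hence $\tilde G(i,e^-)\ge G_D(i,e^-)/H$. The new value is therefore at most
$$(1-\theta_e\mu_e\Lambda/H)\,w_D(i).$$
When step 2 reports a hit, this bound is zero.

Within one call, every modification but the last leaves $w_D(i)\in(\eta,3H]$. So the modified edges satisfy
$$\sum_e\theta_e\mu_e\le\frac H\Lambda\Big(1+\log\frac{3H}\eta\Big)\le\frac{2HL}\Lambda.$$

**Step 3.** Let $v=3\bar h/\|\bar h\|_2^2$, so that $\|v\|_2,\|v\|_\infty\le3/\Lambda$. Replace $q_e$ by $q_e(1-v_e)/M_z$, where $M_z=\max\{1,\sum_{e\in z}q_e(1-v_e)\}$. With $D$ deleted, the value decreases by at least $\tilde G\xi$, where
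$$\xi(s)=\sum_{e\notin D,\ e^-=s}Q_ev_ew_D(e^+).$$
We have $G_D(i,s)\xi(s)=w_D(i)\sum_{e^-=s}\mu_eh_ev_e$. These terms are nonnegative and sum to $3w_D(i)$. If $G_D(i,s)=0$, then $v$ vanishes on the edges leaving $s$. Thus $\xi\ge0$.

The new weights are at least $1-6/\Lambda$ times the old ones. Keeping paths shorter than $T$ and using (2), the decrease at $i$ is at least $\frac12(3w_D(i)-\eta)\ge w_D(i)$.

With $g=q/p-1$, the budget at $z$ increases by at most $\mathbb E_zv^2+\mathbb E_z|gv|$. We have $|g|\le\sqrt{2\phi(g)}+2\phi(g)$ and $\sum_e\mu_e\phi(g_e)\le2$. So the total added cost is at most
$$\|v\|_2^2+2\|v\|_2+4\|v\|_\infty\le21/\Lambda\le\varepsilon/2.$$

**Conclusion.** Every hit thus gives a subkernel with value at most $\eta$ at $j$, obtained through at most $T+1$ nested calls. Replace each factor $1-\theta_e$, including the zero factors of deleted edges, by $\max(1-\theta_e,\eta)$. This changes values by at most $3H^2\eta$.

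Each such factor now costs at most $2L\theta_e\mu_e$. Together they cost at most $4(T+1)HL^2/\Lambda\le\varepsilon/2$. ∎

## C Convexity up to the Recorded Flows: Proof of Lemma 4

Let $d^x=x'-x$ and $d^y=y'-y$, extended by zero to the fixed edges. Then $Q'_e=Q_e\exp(-d_e)$. Since the probe is clean, every cut of depth at most $T+1$ has $w_D>\eta$.

**A potential.** For an edge vector $g$, define
$$\xi_D[g](i)=\sum_{e\notin D,\ e^-=i}Q_eg_ew_D(e^+),$$
and let
$$\psi_D=G_D\,\xi_D[d],\qquad A_D=G_D\,\xi_D\big[|d^x|\big],\qquad B_D=G_D\big|\xi_D[d^y]\big|,\qquad\Phi_D=B_D+4TA_D.$$
Thus $w_D-\psi_D$ is the linearization of $w'_D$, and $|\psi_D|\le\Phi_D$.

Suppose that $f_{D,i}$ is recorded. Step 2 of Algorithm 1 gives $A_D(i)\le2\Lambda Xw_D(i)$. Since $d^y$ is centered, step 3 and the Cauchy–Schwarz inequality give $B_D(i)\le6\Lambda w_D(i)$. With $M=9T\Lambda X$, these bounds and the hypothesis yield
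$$|\psi_D(i)|\le Yw_D(i),\qquad\Phi_D(i)\le Mw_D(i).\tag{5}$$
Put $\lambda=8Y$. Because $XY=120/\Gamma$,
$$4T^2\lambda M\le1.\tag{6}$$

**Decomposing paths.** Fix a cut $D$ of depth at most $T$, and a path that starts at $j$ and avoids $D$. Its first *segment* ends with its first edge in $D[j]$. If that edge arrives at $j'$, the second segment ends with the next edge in $D[j']$, and so on.

Let $P$ range over the paths from $j$ that consist of zero or more complete segments. Write $Q(P)$ for the product of the weights along $P$, and $d(P)$ for the sum of the $d_e$. If $P$ ends at $i$, write $w_P=w_{D[i]}(i)$, and similarly for the other quantities.

Every path avoiding $D$ factors uniquely as such a $P$ followed by a path avoiding $D[i]$. All the sums below converge absolutely. Consequently $G_D(j,\cdot)=\sum_PQ(P)G_{D[i]}(i,\cdot)$, and
$$w_D(j)=\sum_PQ(P)w_P,\qquad\psi_D(j)=\sum_PQ(P)\big(\psi_P+d(P)w_P\big).\tag{7}$$
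The second identity with $|d^x|$ in place of $d$ gives $\sum_PQ(P)A_P\le A_D(j)$.

To treat $B$, let $D'=D[i]$. We have $w_D\ge w_{D'}$ and $|d^y|\le2Y$, so
$$\big|\xi_D[d^y]-\xi_{D'}[d^y]\big|\le2Y(w_D-w_{D'}).$$
Moreover, $G_{D'}(w_D-w_{D'})(i)$ is the sum of $|P'|\,Q(P')\,w_D(\text{end of }P')$ over single segments $P'$ from $i$. Expanding the last factor by (7) counts each $P$ with the total length of its segments. Therefore
$$\sum_PQ(P)B_P\le B_D(j)+2Y\sum_P|P|\,Q(P)w_P\le B_D(j)+2Y\big(Tw_D(j)+\eta\big),$$
where (2) bounds the paths longer than $T$. We conclude that
$$\sum_PQ(P)\Phi_P\le\Phi_D(j)+4TYw_D(j).\tag{8}$$

**Induction.** Define
$$W^n_D=w'_D+30H^2L\sum_{l\ge n}(Q'_D)^l\mathbf 1.$$
Then $W_D^{n+1}=c+Q'_DW^n_D$. A path is at least as long as its suffix, so the same factorization gives
$$W^n_D(j)\ge\sum_PQ'(P)W^n_P.\tag{9}$$
We claim that, for $0\le n\le T$ and every cut of depth at most $T+1-n$,
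$$W^n_D\ge w_D-\psi_D-n\lambda\Phi_D.\tag{10}$$
For $n=0$ this follows from $|w_D|,|w'_D|\le3H$ and $|\psi_D|\le15H^2L$.

Assume (10) for some $n<T$, and let $D$ have depth at most $T-n$. For an edge $e\notin D$ with head $j$, put $\Phi_e=\Phi_D(j)+4T|d^x_e|w_D(j)$. Over the edges leaving a node $i$ we have $\sum_eQ_e\Phi_e\le\Phi_D(i)$. It therefore suffices to prove
$$\exp(-d_e)W_D^n(j)\ge(1-d_e)w_D(j)-\psi_D(j)-(n+1)\lambda\Phi_e,\tag{11}$$
since multiplying by $Q_e$ and summing gives (10) for $n+1$.

*Case $|d^x_e|<Y$.* Here $|d_e|\le3Y$, so $|\exp(-d_e)-1|\le4Y$. Also $|\psi_D+n\lambda\Phi_D|\le2\Phi_D$. Multiply (10) at $j$ by $\exp(-d_e)$, and use $\exp(-d_e)\ge1-d_e$ on the term $w_D(j)$. The additional error is at most $8Y\Phi_D(j)\le\lambda\Phi_e$, which proves (11).

*Case $|d^x_e|\ge Y$.* By the induction hypothesis, $W^n_P\ge w_P(1-t_P)$, where $t_P=(\psi_P+n\lambda\Phi_P)/w_P$. By (5) and (6),
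$$|t_P|\le\tfrac12,\qquad t_P^2w_P\le2Y^2w_P+\tfrac\lambda2\Phi_P.$$
For $|t|\le1/2$ we have $1-t\ge\exp(-t-t^2)$. Hence $\exp(-\theta)(1-t)\ge1-\theta-t-t^2$ for every real $\theta$. Applying this in (9), and then using (7), gives
$$\begin{aligned}\exp(-d_e)W^n_D(j)&\ge\sum_PQ(P)\,w_P\big(1-d_e-d(P)-t_P-t_P^2\big)\\&\ge(1-d_e)w_D(j)-\psi_D(j)-(n+\tfrac12)\lambda\sum_PQ(P)\Phi_P-2Y^2w_D(j).\end{aligned}$$
By (8), the remaining sum is at most $\Phi_e$. Also $\Phi_e\ge4TYw_D(j)$, so $2Y^2w_D(j)\le\frac\lambda2\Phi_e$. This proves (11), and hence (10).

**Conclusion.** Take $n=T$. By (5), (6) and (10), every node $i$ satisfies
$$W^T_{\emptyset[i]}(i)\ge\tfrac12w_{\emptyset[i]}(i)>\eta/2.$$
For $D=\emptyset$, all terms of (9) are therefore nonnegative, and the empty path contributes more than $\eta/2$. By (2), $w'\ge W^T_\emptyset-\eta/3>0$. ∎

## D Sample Complexity: Proof of Theorem 3

**Correctness.** If the test stops, Theorem 2 shows that every kernel in the empirical KL ball has the announced sign. On the event (4), this ball contains $p$.

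For the rest of the proof, assume without loss of generality that $V_p(\rho)>0$. Define
$$I_\zeta(\omega,p')=\inf\Big\{\sum_z\omega_z\mathrm{KL}(p'_z,q_z):V_q(\rho)<\zeta\Big\}.$$
This function is concave, homogeneous and nondecreasing in $\omega$. Pinsker's inequality gives $T^\circ\le\mathcal N^{O(1)}$. Mixing a value-minimizing kernel with $p'$ gives $I_0(\omega,p')=O(\log\mathcal N)$.

**Stability.** We claim that, if $\max_z\|p'_z-p''_z\|_1\le\zeta\le\mathcal N^{-c}$ for a large constant $c$, then
$$I_0(\omega,p'')\le I_\zeta(\omega,p')+\mathcal N^{O(1)}\sqrt\zeta.\tag{12}$$
Take a kernel feasible for the right side, and mix in the uniform kernel with weight $\zeta$. Each divergence increases by at most $2\zeta$. By the standard continuity bound for entropy, replacing $p'$ by $p''$ then adds at most $2\zeta\log(|\mathcal S|/\zeta)$. The resulting kernel $q$ has $V_q(\rho)<3H^2\zeta$.

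If $V_q(\rho)<0$, we are done. Otherwise let $m=\min V_q$ and $g=\gamma(P_qV_q-m)\ge0$, so that $V_q=r+\gamma m+g$. At a state $s_1$ of least reward, $(1-\gamma)m\le r(s_1)+g(s_1)$. The smallest value over all kernels is $\rho\cdot r+\gamma r(s_1)/(1-\gamma)\le-\Delta_0$. It follows that
$$\Delta_0\le H\,\rho\cdot g/\rho_{\min}.$$
Now mix every row with the point mass at a minimizer of $V_q$, using weight $\theta=3H^3\zeta/(\rho_{\min}\Delta_0)$. The value decreases by at least $\theta\,\rho\cdot g\ge3H^2\zeta$, and each divergence increases by at most $2\theta$. This proves (12).

**The allocation.** Given weights $\omega'>0$, apply Theorem 2 to $\hat p_t$ with accuracy $1/t$ and radii $(1+\varepsilon)^j/t$, for $j=0,1,\dots$. Stop when the returned value is below $2/t$. This happens at the latest for the first radius exceeding $I_0(\omega',\hat p_t)$. Then mix in the uniform kernel with weight $1/t$. The resulting kernel has

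- value below $4H^2/t$;
- weighted divergence at most $(1+\varepsilon)^2I_0(\omega',\hat p_t)+4/t$;
- divergence at most $\log(|\mathcal S|t)$ at every pair.

Run exponential weights on the pairs, using these divergences as gains. After $(t\log N)^{O(1)}$ steps its average regret is at most $1/t$. By concavity, the average $\bar\omega$ of its iterates satisfies
$$\max_\omega I_{4H^2/t}(\omega,\hat p_t)\le(1+\varepsilon)^2I_0(\bar\omega,\hat p_t)+5/t.\tag{13}$$

All radii and accuracies used in round $t$ are at least $1/t$, so Theorem 2 gives the stated time per round. Running the same routines on $p$, with $t$ a large power of $\mathcal N/\varepsilon$, approximates $T^\circ$ within a factor $1+O(\varepsilon)$, by (12) and (13).

**The stopping time.** The sampled pair always has a nonnegative deficit, and after each round the deficits sum to zero. Hence
$$-1\le\sum_{l\le t}\omega_z(l)-N_z(t)\le N,$$
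and in particular $N_z(t)\ge\varepsilon t/\mathcal N-N$.

Let $t\ge t_1=(\mathcal N/\varepsilon)^{c'}$, for a large constant $c'$. Apply Hoeffding's inequality with a union bound over transitions and sample sizes. With probability at least $1-t^{-2}$,
$$\max_z\|\hat p_{l,z}-p_z\|_1\le(\varepsilon t)^{-1/4}\qquad\text{for all }l\in[\varepsilon t/2,\,t].$$
On this event the empirical signs in this range are correct. Each allocation with $\varepsilon t\le l\le t$ satisfies $I_0(\omega(l),p)\ge(1-O(\varepsilon))/T^\circ$. This is immediate for static sampling, and follows from (12) and (13) for adaptive sampling.

We also have $N_z(t)\ge(1-\varepsilon)\sum_{l\le t}\omega_z(l)$. Concavity and one more use of (12) give
$$I_{2/t}\big((N_z(t)/t)_z,\ \hat p_t\big)\ge(1-O(\varepsilon))/T^\circ.$$
If the test does not stop in round $t$, the kernel it computes shows that the left side is at most $(1+\varepsilon)\beta(t,\delta)/t$. For $t\ge t_1$, this forces $t\le(1+O(\varepsilon))T^\circ\log(1/\delta)$.

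Thus $\mathbb P_p(\tau>t)\le t^{-2}$ whenever $t$ exceeds both $t_1$ and this bound. In particular, $\tau$ is almost surely finite. Summing over $t$ and rescaling $\varepsilon$ proves (1). ∎
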